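\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Preference Completion: A Short Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the generalization bound of Park, Neeman, Zhang,
Sanghavi and Dhillon for collaborative ranking, where a $d_1\times d_2$ score
matrix of bounded nuclear norm is fitted to about $m$ pairwise comparisons. We
make two contributions:\\
{\em (a)} we prove the bound, with a smaller logarithmic factor, from two lemmas
whose proofs take a few lines each. No concentration inequality, scalar or
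matrix, is used, and no theorem on random matrices is quoted;\\
{\em (b)} we show that a small refinement of one lemma removes the logarithm once
$m\ge\min(d_1,d_2)\log(d_1+d_2)$.\\
For non-uniform sampling, the original proof relies on two conventions that its
statement omits. We state them, and show that the bound is false without either
one.
\end{abstract}

\section{Introduction}

This paper concerns the following question. Each of $d_1$ users compares a few
pairs out of $d_2$ items, and we choose the matrix of small nuclear norm that
best explains the answers. How well does it predict new comparisons? The main
theorem of Park et al.~\cite[Theorem~3.1]{Park} bounds its expected excess risk
by
\begin{equation}\label{eq:original}
 C\kappa\sqrt{\frac{\lambda(d_1+d_2)}{m}}\,\log(d_1+d_2).
\end{equation}
Here $m$ is the expected number of comparisons, $\lambda$ plays the role of the
rank, and $\kappa$ measures how uneven the sampling is.

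The difficulty lies in the spectral norm of a sparse random sign matrix. Park et
al.\ first add up the comparisons that fall in each entry. They then invoke
Seginer's theorem~\cite{Seginer}, and estimate the longest row and column
through two applications of Bernstein's inequality, a union bound and two tail
integrals. We instead keep every potential comparison as a separate edge of a
multigraph, and average over its sign and its presence at the same time. The
variable on an edge then has all its even moments equal to its sampling
probability. As a result only \emph{expected} degrees enter the calculation, and
nothing has to be shown to concentrate.

\paragraph{Our contributions:} We keep the usual reduction from excess risk to a
spectral norm, and replace everything that follows it.\\
{\bf (a)} {\em A short, self-contained proof:} one chain of inequalities performs
symmetrization and contraction together. The spectral norm is then bounded by
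recording one bit for each step of a closed walk, namely whether its edge is new.
This gives~\eqref{eq:original} for every $m$, with $\kappa\log(d_1+d_2)$ replaced
by its square root. Appendices~\ref{app:upper} and~\ref{app:walk} contain the
entire proof.\\
{\bf (b)} {\em A bound without the logarithm:} recording two bits per step gives
the rate $\sqrt{\kappa\lambda(d_1+d_2)/m}$ for all but small $m$. This refinement
is not needed for (a).

\subsection{Related Work}

Our argument borrows from three lines of work.

\paragraph{Nuclear norm bounds through Seginer's theorems}
The reduction to the norm of a random sign matrix goes back to Srebro and
Shraibman~\cite{SS}. Davenport et al.~\cite{DPVW} used it for 1-bit matrix
completion, where they obtained a rate with no logarithm for large samples, and
Park et al.~\cite{Park} carried it over to comparisons. All three rely on results
of~\cite{Seginer}. Our Lemma~\ref{lem:linear} merges the classical proofs of
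symmetrization and contraction~\cite{LT}, the latter in the one-sided form of
Meir and Zhang~\cite{MZ}.

\paragraph{Nuclear norm bounds through matrix concentration}
Foygel and Srebro~\cite{FS} and Foygel et al.~\cite[Theorem~1]{FSSS} treat
entrywise observations with the matrix Bernstein inequality~\cite{Tropp12}.
Adapting their proof to comparisons is the simplest earlier route
to~\eqref{eq:original} that we know. It also gives a square root of the
logarithm, so we do not claim that improvement as new. We take from~\cite{FSSS}
the observation that a trivial bound covers small samples. The hard step of that
route is the matrix Bernstein inequality, which rests on Lieb's concavity theorem
or the Golden--Thompson inequality. Tropp's elementary substitute~\cite{Tropp15}
needs a trace inequality, a matrix Khintchine inequality, and a further argument
for the randomness of the sample. Lemma~\ref{lem:walk} replaces all of this with
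one count. For comparison data, Lu and Negahban~\cite{LN} and Negahban et
al.~\cite{NOTX} study the different problem of recovering the score matrix in
Frobenius norm.

\paragraph{Counting closed walks}
Bounding a norm by encoding closed walks is the classical method of F\"uredi and
Koml\'os~\cite{FK}, refined by Vu~\cite{Vu}. The idea used in
Appendix~\ref{app:sharp}, of charging ambiguous returns to the steps that create
cycles, also comes from these papers. Bandeira and van Handel~\cite{BvH} obtain
sharp bounds for general independent entries by comparing such counts with the
moments of a Gaussian matrix. Thus the orders of magnitude in our norm bounds are
known. Our point is that, on the multigraph of comparisons, a very crude encoding
already yields the whole theorem.

\section{Empirical Risk Minimization (ERM)}

We begin with notation. Let $d_2\ge2$, so that there is something to compare, and
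put $n=d_1+d_2$. Logarithms are natural, and $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a triple
$t=(i,j,k)\in[d_1]\times[d_2]\times[d_2]$ and $X\in\mathbb{R}^{d_1\times d_2}$,
write
\[
 h_t(X)=X_{ij}-X_{ik}.
\]
The label $Y_t\in\{\pm1\}$ records whether user $i$ prefers item $j$ to item $k$,
and $\xi_t\in\{0,1\}$ records whether this label is observed. Given a loss
$\calL$ and $\lambda>0$, the estimator $\hat X$ is any minimizer of
\[
 L(X)=\sum_t\xi_t\,\calL(Y_th_t(X))
 \quad\text{over}\quad
 K=\bigl\{X:\|X\|_*\le\sqrt{\lambda d_1d_2}\bigr\}.
\]

\section{Analytic Results}

Suppose that all the variables $\xi_t$ and $Y_t$ are independent.\footnote{One
may instead tie the two orders of a pair together by $Y_{ikj}=-Y_{ijk}$. In that
case split the sum in~\eqref{eq:erm} into the parts $j\le k$ and $j>k$. Each part
has independent terms and its supremum is bounded by the same argument, so the
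constants in our theorems at most double.} Let $p_t=\Pr(\xi_t=1)$ and
$m=\sum_tp_t>0$. The labels may have any distributions. In particular they may
follow the Bradley--Terry--Luce (BTL) model used in~\cite{Park}, in which
$\Pr(Y_t=1)=1/(1+e^{-h_t(X^*)})$ for an arbitrary matrix $X^*$.

\begin{assumption}\label{ass:balance}
For all $i$ and $j$, both $\sum_kp_{ijk}$ and $\sum_kp_{ikj}$ are at most
$\kappa m/(d_1d_2)$.
\end{assumption}

Summing over $i$ and $j$ shows that $\kappa\ge1$. The risk of a fixed matrix $X$
is
\[
 R(X)=\sum_t\frac{p_t}{m}\,\E\,\calL(Y_th_t(X))=\frac1m\,\E L(X).
\]

For uniform sampling these are exactly the assumption and the risk
of~\cite{Park}. For non-uniform sampling they make explicit two conventions of
the proof given there. First, the risk is printed in~\cite{Park} with weights
$1/(d_1d_2^2)$, but the proof uses $\E L=mR$, which calls for the weights
$p_t/m$. Second, only the sum $\sum_kp_{ijk}$ is bounded in the printed
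assumption, but the proof takes the sign matrices of the two item positions to be
equal in law, which forces the two sums to agree. Appendix~\ref{app:printed}
shows that~\eqref{eq:original} is false if either convention is dropped.

\begin{theorem}\label{thm:upper}
If $\calL$ is $1$-Lipschitz and Assumption~\ref{ass:balance} holds, then
\[
 \E R(\hat X)\le\min_{X\in K}R(X)
 +19\sqrt{\frac{\kappa\lambda(d_1+d_2)\log(d_1+d_2)}{m}}.
\]
\end{theorem}

Since $\kappa\log n\ge1$, this implies~\eqref{eq:original} with $C=19$. There is
no restriction on $m$, on $\lambda$ or on the ratio $d_1/d_2$, and the loss need
not be bounded or convex. With a mild restriction on $m$, the logarithm
disappears.

\begin{theorem}\label{thm:sharp}
If in addition $m\ge\min(d_1,d_2)\log(d_1+d_2)$, then
\[
 \E R(\hat X)\le\min_{X\in K}R(X)+68\sqrt{\frac{\kappa\lambda(d_1+d_2)}{m}}.
\]
\end{theorem}

For bounded $\kappa$ and $m\ge\lambda(d_1+d_2)$, this is the order of the lower
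bound stated in~\cite[Theorem~3.2]{Park}. We neither use nor reprove that lower
bound.

\subsection{Maximum likelihood estimation}

In the BTL model, let $\Delta_t(X)$ be the Kullback--Leibler divergence of the
law of $Y_t$ under $X^*$ relative to its law under $X$. For the logistic loss
$\calL(z)=\log(1+e^{-z})$, which is $1$-Lipschitz, $\E\,\calL(Y_th_t(X))$ equals
$\Delta_t(X)$ plus the entropy of $Y_t$. The entropy does not depend on $X$, so
we obtain the following.

\begin{corollary}
In the BTL model with the logistic loss, Theorems~\ref{thm:upper}
and~\ref{thm:sharp} hold with $R(X)$ replaced by $\sum_t(p_t/m)\Delta_t(X)$.
\end{corollary}

\section{Conclusion}

We derived the generalization bound for preference completion from Jensen's
inequality, norm duality and a count of closed walks. Treating each comparison as
its own edge makes concentration estimates unnecessary, and a slightly finer
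count removes the logarithmic factor for all but small samples.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All suprema are over $K$, and the $\epsilon_t$ are uniform signs, independent of
each other and of the data. The argument has three steps.
\begin{enumerate}
\item We replace each centered loss by a linear function with a random sign.
\item We bound the resulting supremum by the norms of two signed adjacency
matrices, which we estimate by counting walks.
\item We treat the small samples, to which the count does not apply, by a
deterministic bound.
\end{enumerate}

\paragraph{Step 1.}
Put $f_t(X)=\xi_t\calL(Y_th_t(X))$, and let $X^\circ$ minimize $R$ over $K$.
Since $\E L(\hat X)\le\E L(X^\circ)=mR(X^\circ)$, the excess risk
$\mathcal{E}=\E R(\hat X)-R(X^\circ)$ satisfies
\begin{equation}\label{eq:erm}
 m\mathcal{E}\le\E\bigl[mR(\hat X)-L(\hat X)\bigr]\le\E\sup\sum_t(\E f_t-f_t).
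\end{equation}

\begin{lemma}\label{lem:linear}
$\displaystyle\E\sup\sum_t(\E f_t-f_t)\le\E\sup\sum_t2\epsilon_t\xi_th_t$.
\end{lemma}

\begin{proof}
We exchange the summands one at a time. Fix $t$, drop it from the notation, and
condition on the variables of all other triples, so that the other summands add
up to a fixed function $g$. Let $(f',\xi')$ be an independent copy of $(f,\xi)$.
Then $\varphi=f'-f$ has the same law as $-\varphi$, and
$\varphi(X)-\varphi(X')\le(\xi+\xi')|h(X)-h(X')|$. Starting with Jensen's
inequality,
\begin{align*}
 \E\sup(g+\E f-f)
 &\le\E\sup(g+\varphi)
  =\tfrac12\,\E\sup_{X,X'}\bigl[g(X)+g(X')+\varphi(X)-\varphi(X')\bigr]\\
 &\le\tfrac12\,\E\sup_{X,X'}\bigl[g(X)+g(X')+(\xi+\xi')(h(X)-h(X'))\bigr]\\
 &=\E\sup\bigl(g+\epsilon(\xi+\xi')h\bigr)\le\E\sup(g+2\epsilon\xi h).
\end{align*}
The second line needs no absolute value because $X$ and $X'$ can be swapped. The
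last inequality holds because $g+\epsilon(\xi+\xi')h$ is the average of
$g+2\epsilon\xi h$ and $g+2\epsilon\xi'h$, which have the same law.
\end{proof}

\paragraph{Step 2.}
Put $\eta_t=\epsilon_t\xi_t$, and define $d_1\times d_2$ matrices by
$A_{ij}=\sum_k\eta_{ijk}$ and $B_{ik}=\sum_j\eta_{ijk}$. Then
$\sum_t\eta_th_t(X)=\tr((A-B)^\top X)\le(\|A\|+\|B\|)\|X\|_*$, and so
\begin{equation}\label{eq:dual}
 \mathcal{E}\le\frac{2\sqrt{\lambda d_1d_2}}{m}\bigl(\E\|A\|+\E\|B\|\bigr).
\end{equation}
Both norms are handled by the next lemma, whose proof is
Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
Consider a finite loopless multigraph on $n$ vertices whose edges $t$ have
weights $p_t\in[0,1]$, with total weight at most $D$ at each vertex. Let the
$\eta_t$ be independent, equal to $1$ and to $-1$ with probability $p_t/2$ each,
and zero otherwise. Let $H_{uv}$ be the sum of $\eta_t$ over the edges joining
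$u$ and $v$. Then for every integer $1\le q\le D$,
\[
 \E\|H\|\le2n^{1/(2q)}\sqrt{qD}.
\]
\end{lemma}

Take the users and items as vertices, and let each triple $(i,j,k)$ be an edge
between user $i$ and item $j$. Then
$H=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ has norm
$\|A\|$. Attaching the edge to item $k$ instead gives $\|B\|$. Set
\[
 D=\frac{\kappa mn}{d_1d_2},\qquad q=\lceil\log n\rceil\le2\log n.
\]
In both multigraphs, Assumption~\ref{ass:balance} says that the total weight
between any two vertices is at most $D/n$. Hence the total weight at a vertex is
at most $D$. If $D\ge q$, then~\eqref{eq:dual}, Lemma~\ref{lem:walk} and
$n^{1/(2q)}\le\sqrt e$ give
\[
 \mathcal{E}\le\frac{8\sqrt{e\,\lambda d_1d_2\,qD}}{m}
 =8\sqrt{\frac{e\,\kappa\lambda nq}{m}}
 \le19\sqrt{\frac{\kappa\lambda n\log n}{m}}.
\]

\paragraph{Step 3.}
If $D<q$, then $\kappa<nq/(4m)$, because $d_1d_2\le n^2/4$. For every $X\in K$,
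\[
 |R(X)-R(0)|\le\sum_{i,j,k}\frac{p_{ijk}}{m}\bigl(|X_{ij}|+|X_{ik}|\bigr)
 \le\frac{2\kappa}{d_1d_2}\sum_{i,j}|X_{ij}|
 \le\frac{2\kappa\|X\|_F}{\sqrt{d_1d_2}}\le2\kappa\sqrt\lambda .
\]
Therefore $\mathcal{E}\le4\kappa\sqrt\lambda\le2\sqrt{\kappa\lambda nq/m}$, which
is smaller than the bound of Step~2.\qed

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

The trace of $H^{2q}$ is the sum of $\eta_{t_1}\cdots\eta_{t_{2q}}$ over all
closed walks of length $2q$, where a walk is specified by its starting vertex and
its edges $t_1,\dots,t_{2q}$. Call a walk \emph{even} if it uses each edge an
even number of times. Define the \emph{weight} of any walk as the product of
$p_t$ over its distinct edges. The odd moments of $\eta_t$ vanish and its moments
of positive even order equal $p_t$. Since $H$ is symmetric,
\begin{equation}\label{eq:trace}
 (\E\|H\|)^{2q}\le\E\tr H^{2q}
 =\text{total weight of the even closed walks of length }2q.
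\end{equation}

Mark a step \emph{new} if its edge has not been used before, and \emph{old}
otherwise. An even walk of length $2q$ has at most $q$ new steps. Fix a starting
vertex and a sequence of $2q$ marks, of which $r\le q$ are new, and grow all
walks with these marks one step at a time.
\begin{itemize}
\item A new step multiplies their total weight by at most $D$, since it picks an
edge $t$ at the current vertex and contributes the factor $p_t$.
\item An old step multiplies their total weight by at most $q$, since it picks
one of at most $q$ earlier edges and contributes the factor $1$.
\end{itemize}
These walks therefore have total weight at most $D^rq^{2q-r}\le(qD)^q$, as
$r\le q\le D$. There are at most $n2^{2q}$ choices of starting vertex and marks,
so~\eqref{eq:trace} is at most $n(4qD)^q$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{A sketch of the proof}

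The logarithm came from allowing $q$ choices at every old step. A walk on a tree
has at most one way to leave its current vertex along an edge that it has used an
odd number of times. Each step that creates a cycle adds at most two more ways.
Such a step must land on an earlier vertex, which reduces its weight by a factor
$q/n$, and this pays for all the extra choices.

\subsection{A finer count}

\begin{lemma}\label{lem:fine}
In the setting of Lemma~\ref{lem:walk}, suppose also that the total weight
between any two vertices is at most $D/n$, and that $q3^q\le n$. Then
$\E\|H\|\le4n^{1/(2q)}\sqrt D$.
\end{lemma}

\begin{proof}
Give each step one of four marks, according to whether its edge
\begin{itemize}
\item[(a)] is new and leads to an unvisited vertex;
\item[(b)] is new and leads to a visited vertex;
\item[(c)] has been used a positive even number of times;
\item[(d)] has been used an odd number of times.
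\end{itemize}
An even walk of length $2q$ has exactly $q$ marks (d). Fix a starting vertex and
a sequence of $2q$ marks with this property, let $s$ be the number of marks (b),
and grow the walks as before. They use at most $q$ edges and $q+1$ vertices.
Steps (a), (b) and (c) therefore multiply the total weight by at most $D$, $qD/n$
and $q\le D$, respectively.

We claim that a step (d) has at most $2s+1\le3^s$ choices. Consider the edges
used an odd number of times so far. In the subgraph they form, only the starting
vertex and the current vertex can have odd degree. This subgraph is thus an
edge-disjoint union of cycles (possibly of length two) and at most one path,
which ends at the current vertex. The edges introduced by steps (a) form a tree,
so each cycle contains an edge introduced by a step (b). Hence there are at most
$s$ cycles, and the current vertex has degree at most $2s+1$, as claimed.

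The total weight is therefore at most
\[
 D^q\,(q/n)^s\,(3^s)^q=D^q\,(q3^q/n)^s\le D^q .
\]
There are at most $n4^{2q}$ choices of starting vertex and marks,
so~\eqref{eq:trace} is at most $n(16D)^q$.
\end{proof}

\subsection{Completing the proof}

Keep the multigraphs and the value of $D$ from Step~2. The hypothesis on $m$
gives $D\ge m/\min(d_1,d_2)\ge\log n$. Let $q$ be the largest integer with
$q3^q\le n$. Since $n\ge3$, we have $1\le q\le\log n\le D$, and also
$n<(q+1)3^{q+1}\le18^q$. By Lemma~\ref{lem:fine}, both $\E\|A\|$ and $\E\|B\|$
are at most $4\sqrt{18D}\le17\sqrt D$. Now~\eqref{eq:dual} gives
$\mathcal{E}\le68\sqrt{\kappa\lambda n/m}$.\qed

\section{Comparison to the Printed Statement}\label{app:printed}

We show that both conventions of Section~3 are needed. The two examples use the
BTL model and $\lambda=1$, and $e_j$ denotes a standard basis vector.

\paragraph{The risk must follow the sampling weights.}
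Let $d_1=2$, let $d_2=d$ be even, and take the logistic loss. Observe every
triple of user~1 and none of user~2. Then $m=d^2$, and
Assumption~\ref{ass:balance} holds with $\kappa=2$. Let $X^*=\pm e_2v^\top\in K$,
where $v\in\{\pm1\}^d$ has zero sum. The data have the same law for both signs.
Averaged over the sign, each label is a fair coin, and
$\calL(z)+\calL(-z)\ge2\log2$. So for one of the signs, the expected unweighted
risk of $\hat X$ is at least $\log2$. On the other hand, $|h_t(X^*)|=2$ for a
quarter of the triples and $h_t(X^*)=0$ for the rest. The unweighted risk of
$X^*$ is thus $\frac34\log2+\frac14\beta$, where $\beta<\log2$ is the entropy of
a coin with success probability $1/(1+e^2)$. The unweighted excess risk is at
least $(\log2-\beta)/4$, whereas~\eqref{eq:original} tends to zero as
$d\to\infty$.

\paragraph{Both item positions must be balanced.}
Let $d_1=d_2=d$ and $\calL(z)=-z$. Let $p_{ij1}=1/d$ for all $i,j$, and let all
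other $p_t$ vanish. Then $m=d$, and the bound on $\sum_kp_{ijk}$ holds with
$\kappa=1$. Let $X^*$ have zeros in its first column and ones elsewhere. Put
$\delta=\tanh(1/2)$ and $w=\sum_j(e_j-e_1)$, so that $\|w\|_2^2=d(d-1)$. Then
\[
 R(X)=-\frac{\delta}{d^2}\,\mathbf{1}^\top Xw,
 \qquad \min_KR=-\delta\sqrt{d-1}.
\]
The number $N$ of users with an observation satisfies
$\E N/d=1-(1-1/d)^d\le3/4$. Setting the rows of the other users to zero does not
change $L$ or increase the nuclear norm, so we may take a minimizer $\hat X$ that
vanishes on those rows. Then $R(\hat X)\ge-\delta\sqrt{d-1}\sqrt{N/d}$. The
expected excess risk is at least $(1-\sqrt3/2)\,\delta\sqrt{d-1}$,
whereas~\eqref{eq:original} is $O(\log d)$.

\end{document}
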